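\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Two conditional lower bounds for the efficient recovery\\ of frequency sparse graph signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A combination of $s$ Laplacian eigenvectors is often determined by $O(s)$ samples. We show that, unless $\NP=\RP$, recovery in polynomial time can nevertheless require samples at more than $n^{1-\varepsilon}$ of the $n$ vertices of a weighted graph, although $s\le n^\varepsilon$ and the algorithm chooses the vertices itself. For non-adaptive sampling this happens on graphs of maximal degree five on which $4s$ given vertices determine the signal. For adaptive sampling it happens on dense graphs on which any $2s$ vertices determine the signal. Under a standard hypothesis on the clique problem, the sparsity can be lowered to $O(\log n)$ and to a constant, respectively, with constants depending on the exponent of the running time. Under this hypothesis, the exponential sampling effort of Prony's method on graphs of bounded degree cannot be avoided by any non-adaptive polynomial time method whose effort is independent of $n$.
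\end{abstract}

\section{Introduction}

A signal on the circle graph with $s$ active frequencies can be computed from $2s$ consecutive samples by Prony's method, and sparse FFTs such as \cite{HIKP} need only $s$ times a power of $\log n$ samples. It is natural to ask for the same on other graphs, with the Laplacian eigenvectors as Fourier basis. Uniqueness is no obstacle if the eigenvector matrix has no vanishing minors, since then any $2s$ samples determine the signal. This Chebotarev property is classical for Fourier matrices of prime order \cite{Tao} and has been studied for graphs in \cite{Em}. The algorithm it suggests, however, is a search through all supports, and a similar search appears for aggregated samples in \cite{Marques}.

Two general efficient methods are available. Emmrich, Juhnke-Kubitzke, and Kunis \cite{EJK} apply Prony's method in a neighbourhood of radius $2s-1$. For bounded degree, their sampling effort does not depend on the size $n$ of the graph, but it may be exponential in $s$, and so may the effort of their second method, which uses several neighbourhoods of radius at least $s$. Basis pursuit with random samples \cite{FoRa} has an effort proportional to the coherence of the eigenvectors, which may be as large as $n$. This leaves the question whether a polynomial time algorithm can always come close to the number of samples that determine the signal.

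We give a negative answer for weighted graphs under standard complexity assumptions. Our first result concerns graphs of degree at most five on which $4s$ given vertices determine the signal. Unless $\NP=\RP$, non-adaptive polynomial time recovery needs more than $n^{1-\varepsilon}$ samples, even for $s\le n^\varepsilon$. Under the clique hypothesis stated below, this holds already for $s=O(\log n)$, so that the effort $2^{O(s)}$ of \cite{EJK} cannot be improved to $2^{o(s)}$. Our second result allows adaptive sampling and concerns dense graphs on which any $2s$ vertices determine the signal. For coherence of order $n^\kappa$, $0<\kappa<1$, the number of samples must be at least proportional to the coherence unless $\NP=\RP$. Basis pursuit matches this up to a factor $O(s\log^4n)$.

Sparse approximation \cite{Nat} and the verification of recovery conditions \cite{TiPf} are well known to be hard. The closest earlier works are by Bhattiprolu, Guruswami, Lee, and Ren \cite{BGLR} on sparse vectors in real subspaces and by Kudria and Luo \cite{KuLu} on unique shortest vectors and bounded distance decoding. In these problems the reduction prescribes the data. In ours the algorithm selects its own samples, and the problem is easy once all of them are known. A reduction therefore has to supply the values of a signal it does not know at almost any vertex that might be requested. Our contribution is the construction of graphs on which this is possible.

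Section 2 fixes the model and recalls the two upper bounds. Both lower bounds are proved in Section 3, and Section 4 extends the second one to Chebotarev matrices when the samples carry exponentially small errors.

\section{Preliminaries}

We consider graphs on $V=[n]$ with positive rational edge weights $\omega_{vw}$ and the Laplacian $(Lf)(v)=\sum_{w\sim v}\omega_{vw}(f(v)-f(w))$. In all recovery problems the spectrum $0=\lambda_1<\dots<\lambda_n$ is simple, and we write $L=U\Lambda U^\top$ with an orthogonal matrix $U=(u_1,\dots,u_n)$. The \emph{coherence} is $\mu=n\max_{v,j}u_j(v)^2$. A signal
\[
 f=\sum_{j\in S}\beta_ju_j,\qquad \beta_j\ne0,\quad |S|\le s,
\]
is called \emph{$s$-sparse} with support $S$. A set $W\subset V$ is \emph{determining} if different $s$-sparse signals have different restrictions to $W$. The \emph{weight} $\|y\|_0$ of a vector is its number of nonzero entries, $\one$ is the all-ones vector, and logarithms are to base two.

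An \emph{instance} consists of $L$, $s$, and possibly further information. A \emph{recovery algorithm} for a class of instances receives an instance and may request exact samples $f(v)$ of an $s$-sparse signal $f\in\Q^n$. It may be randomised and has to return $S$ with probability at least $2/3$, for every instance in the class and every such signal. Returning $f$ would be no easier, since $S$ can be computed from $f$ in polynomial time. The algorithm is \emph{non-adaptive} if it chooses all its vertices before seeing a sample. It has \emph{exponent} $a$ if it runs in time $O(\ell^a)$, where $\ell$ is the total bit length of the instance and of $f$. Our lower bounds also apply to algorithms which work only for large $n$.

Besides $\NP\ne\RP$, we use the following stronger assumption. It is a version of $\mathrm{FPT}\ne\mathrm{W}[1]$ and follows from the randomised exponential time hypothesis, cf.\ \cite[Ch.~14]{Cygan}.
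\begin{quote}
\emph{Clique hypothesis.} For every $a$ there is a $w$ such that no randomised algorithm decides in time $O(\nu^a)$ whether a graph on $\nu$ vertices has a clique of size $w$.
\end{quote}
We will also use the Schwartz--Zippel lemma \cite{Schwartz}: a nonzero polynomial of degree $d$ vanishes with probability at most $d/M$ if its variables are drawn independently and uniformly from a set of $M$ numbers. Thus exponentially many such polynomials can be made nonzero simultaneously by random numbers of polynomial bit length.

\begin{example}[Neighbourhood sampling]\label{ex:prony}
Let the degree be at most $\Delta\ge2$ and let a determining set $W_0$ be given. The samples within distance $2s-1$ of a vertex $v$ yield
\begin{equation}\label{eq:moments}
 (L^kf)(v)=\sum_{j\in S}\beta_ju_j(v)\lambda_j^k,\qquad k=0,\dots,2s-1,
\end{equation}
and Prony's method finds the active eigenvalues with $u_j(v)\ne0$, see \cite[Sec.~3.2]{EJK}. No eigenvector vanishes on all of $W_0$. Hence $|W_0|\Delta^{2s}$ non-adaptive samples suffice for recovery in polynomial time.
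\end{example}

\begin{example}[Random sampling]\label{ex:bp}
From $O(\mu s\log^4n)$ uniformly random samples, basis pursuit recovers all $s$-sparse signals with high probability \cite[Ch.~12]{FoRa}. If $U$ is rational and given, this is a linear program and takes polynomial time.
\end{example}

\section{Lower bounds for sampling and reconstruction}

Both lower bounds start from the same problem in linear algebra, which we discuss first. We then build many versions of this problem into one graph and place the signal in one of them. Outside a small set of vertices belonging to that version, the samples can be computed without solving the problem.

\subsection{Subspaces with an isolated sparse vector}

A \emph{planted subspace} with parameter $\sigma\ge1$ is a subspace $C\subset\R^N$, given by a rational basis, which contains a vector $x$ with
\begin{equation}\label{eq:planted}
 x\in\{0,1\}^N,\qquad \|x\|_0=\sigma,\qquad \|y\|_0>4\sigma\quad\text{for all }y\in C\setminus\R x.
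\end{equation}
An algorithm \emph{solves} $(C,\sigma)$ if it finds $x$ with probability at least $1/2$. By appending zero coordinates, we may assume that $N$ is large and a power of two.

We claim no novelty for the following auxiliary result and prove it because we need this precise form. The comparison of matrices of rank one and two goes back to \cite{AuKh} and, over the reals, to \cite{BGLR}. Symmetric tensors are used for uniqueness problems in \cite{KuLu}.

\begin{proposition}\label{prop:planted}
If $\NP\ne\RP$, then no polynomial time algorithm solves all planted subspaces. Under the clique hypothesis, for every $a$ there is a $\sigma$ such that no algorithm of exponent $a$ solves all planted subspaces with parameter $\sigma$.
\end{proposition}

\begin{proof}
Let a graph on $[\nu]$ contain a clique $v_1,\dots,v_w$, where $w\ge2$ and $\nu$ is large. In time $\nu^{O(1)}$, with an absolute exponent, we produce a list of subspaces. With probability at least $1/2-o(1)$, one of them is planted with $\sigma=w^{40}$ and its vector $x$ reveals a clique. Since a clique can be verified, both claims follow.

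\emph{Step 1: A random kernel.}
Let $p\in[\nu^9,2\nu^9]$ be prime, $M=\nu^{201}$, and $r=20w$. We use the $N_0\le\nu^{203}$ coordinates $(i,v,c)\in[w]\times[\nu]\times[M]$, grouped into $w$ blocks according to $i$. Let $H\in\Z^{r\times N_0}$ have independent entries, each the difference of two independent uniform elements of $\{0,\dots,p-1\}$. Then $H$ is uniform modulo $p$.

Let $k\in\{1,2\}$ and $u=\lfloor4kw/5\rfloor$. If a $k$-dimensional subspace of $\ker H$ is supported on $u$ coordinates, then these columns have rank at most $u-k$, also modulo $p$. A union bound over $k$ independent kernel vectors modulo $p$ bounds the probability of this event by
\[
 N_0^up^{ku}p^{-kr}\le\big((N_0p^2)^{4/5}p^{-20}\big)^{kw}\le(4\nu^{-3})^{kw}=o(1).
\]
So with high probability, nonzero kernel vectors have weight above $4w/5$, and two independent ones have a joint support of size above $8w/5$.

A \emph{selection} is a $0/1$-vector with exactly one entry $1$ in each block, such that the $w$ selected vertices are pairwise adjacent. We show that $\ker H$ contains a selection with high probability. Let $X$ count those in $\ker H$ which select $v_i$ in block $i$ for all $i$. A sum of $j$ independent entries vanishes with probability $\pi_j=\int_0^1\varphi^j$, where $\varphi\ge0$ is the characteristic function of one entry, scaled to period one. No other value of the sum is more likely. We have $\pi_1=1/p$, and $\pi_w\ge1/(wp)$ because $\pi_w$ is the collision probability of a distribution on at most $wp$ values. Hence
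\[
 \mathbb EX=M^w\pi_w^r\ge(2^{-20}\nu)^w.
\]
H\"older's inequality gives $\pi_j/\pi_w\le(\pi_1/\pi_w)^{(w-j)/(w-1)}$, and so $(\pi_j/\pi_w)^r\le w^{40(w-j)}$. Two selections differing in $j\ge1$ blocks both lie in $\ker H$ with probability at most $\pi_w^r\pi_j^r$. Therefore
\[
 \frac{\mathbb EX^2}{(\mathbb EX)^2}\le\frac1{\mathbb EX}+\sum_{j=1}^w\binom wj\Big(\frac{w^{40}}M\Big)^{w-j}
 \le\frac1{\mathbb EX}+\Big(1+\frac{w^{40}}M\Big)^w=1+o(1),
\]
and $X>0$ with high probability.

\emph{Step 2: A small gap.}
Draw $\xi\in[2N_0]^{N_0}$ uniformly. The isolation lemma \cite{MVV} states that, on any fixed nonempty set of $0/1$-vectors, $\xi^\top y$ has a unique minimiser with probability at least $1/2$. Our list runs through all $\tau\in[2N_0w]$, so we may assume that exactly one selection $y^*\in\ker H$ has $\xi^\top y^*=\tau$. Let $C_0$ consist of the $y\in\ker H$ whose block sums have a common value $\beta$ and which satisfy $\xi^\top y=\tau\beta$. Let $C_1$ consist of the symmetric matrices with columns in $C_0$ which vanish at every pair of distinct coordinates that lie in the same block or whose vertices are not adjacent.

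A matrix of rank one in $C_1$ is $\pm yy^\top$, where $y\in C_0$ has at most one nonzero entry per block. As the block sums agree, $y$ is a multiple of a selection and hence of $y^*$. A matrix of larger rank has more than $8w/5$ nonzero rows, each of weight above $4w/5$. Thus $x_1=y^*y^{*\top}\in C_1$ has weight $\sigma_1=w^2$, and every element of $C_1\setminus\R x_1$ has weight above $\frac54\sigma_1$.

\emph{Step 3: Amplification.}
Regard the elements of $C_1$ as vectors. Let $C$ be the space of symmetric tensors of order $20$ all of whose fibres lie in $C_1$, where a fibre arises by fixing all indices but one. It contains $x=x_1^{\otimes20}$, of weight $\sigma=\sigma_1^{20}$. Call an index \emph{outer} if it is not in the support of $x_1$. For $0\ne y\in C$, let $j$ be the largest number of outer indices in a tuple from the support of $y$. If $j=0$, all fibres are multiples of $x_1$, and $y\in\R x$.

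Let $j\ge1$ and take a tuple from the support with $j$ outer indices. We replace its indices one after another, always staying in the support. At an outer index, the current fibre is not a multiple of $x_1$. It offers at least $\frac54\sigma_1$ choices, at least $\frac14\sigma_1$ of them outer. At any other index there are at least $\sigma_1$ choices. This gives $\|y\|_0\ge(5/4)^j\sigma$.

If we replace outer indices by outer ones only, the set of outer positions never changes, by the maximality of $j$. By symmetry every set of $j$ positions occurs, and so $\|y\|_0\ge\binom{20}j4^{-j}\sigma$. The first bound exceeds $4\sigma$ for $j\ge7$ and the second for $1\le j\le6$.
\end{proof}

\subsection{Sampling graphs of bounded degree}

Our graphs will have some eigenvectors which we prescribe and many others which we do not control. The next lemma makes all the others visible at the end of a path, where Prony's method takes care of them.

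\begin{lemma}\label{lem:path}
Let $L_0$ be the Laplacian of a possibly disconnected graph on $n$ vertices. Let $Q=\{q_0,\dots,q_r\}$, $r\ge1$, be a set of vertices with $q_0$ isolated. Let $E$ be the span of the eigenvectors vanishing on $Q$, and assume that their eigenvalues are nonzero. Put
\[
 L=L_0+\sum_{k=1}^r\omega_kd_kd_k^\top,\qquad d_k=e_{q_k}-e_{q_{k-1}}.
\]
Then $L=L_0$ on $E$. For $\omega$ outside the zero set of a nonzero polynomial of degree at most $2n^2$, the eigenvalues of $L$ on $E^\perp$ are simple and differ from those on $E$, and no eigenvector in $E^\perp$ vanishes at $q_0$.
\end{lemma}

\begin{proof}
The matrices $L$ and $L_0$ agree on vectors vanishing on $Q$, so $E$ and $E^\perp$ are invariant for all $\omega$. We will use twice that, by symmetry,
\begin{equation}\label{eq:once}
 (L+\eta dd^\top)u=\lambda u,\quad (L+\eta'dd^\top)u'=\lambda u'
 \quad\Longrightarrow\quad(\eta-\eta')(d^\top u)(d^\top u')=0.
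\end{equation}

Let $e=e_{q_0}$ and choose $\omega\in\R^r$ such that $K=\operatorname{span}\{e,Le,L^2e,\dots\}\subset E^\perp$ has maximal dimension. Suppose that some $e_{q_k}\notin K$ and take the least such $k$. Then $d=d_k$ is neither in $K$ nor orthogonal to $K$. The smallest $L$-invariant space $K'$ containing $e$ and $d$ is larger than $K$, and it is invariant under $L_\eta=L+\eta dd^\top$.

Let $\eta\ne0$ and let $u\in K'$ be an eigenvector of $L_\eta$ with eigenvalue $\lambda$ and $e^\top u=0$. Then $d^\top u\ne0$, since otherwise $u$ would be an eigenvector of $L$ orthogonal to $K'$. From $(\lambda I-L)u=\eta(d^\top u)d$ we see that $\lambda$ is an eigenvalue of $L$ or a zero of $e^\top(\lambda I-L)^{-1}d$. This rational function is nonzero because $d$ is not orthogonal to $K$. So there are finitely many possible $\lambda$, and by \eqref{eq:once} finitely many possible $\eta$. For every other $\eta\neq0$, the vectors $L_\eta^ke$ span $K'$, contradicting maximality.

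Hence $K$ contains all $e_{q_k}$. Then $K^\perp$ is spanned by eigenvectors vanishing on $Q$, and $K=E^\perp$. The determinant of the vectors $L^ke$, $0\le k<\dim E^\perp$, in a basis of $E^\perp$ is thus a nonzero polynomial in $\omega$ of degree at most $n^2$. Where it is nonzero, the eigenvalues on $E^\perp$ are simple and the eigenvectors satisfy $u(q_0)\ne0$.

For such an eigenvector with $\lambda\ne0$ we have $\omega_1d_1^\top u=-\lambda u(q_0)\ne0$. Varying $\omega_1$ and using \eqref{eq:once} shows that $\det((L-\lambda I)|_{E^\perp})$ is a nonzero polynomial in $\omega$ for each fixed $\lambda\ne0$. We multiply the first determinant by these polynomials, for all eigenvalues $\lambda$ on $E$.
\end{proof}

Let $\mathcal B$ be the class of instances $(L,s,W_0)$ where the graph has maximal degree at most five and simple spectrum, and $W_0$ is a determining set of $4s$ vertices.

\begin{theorem}\label{thm:bounded}
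Fix $0<\varepsilon<1$ and consider non-adaptive recovery algorithms which take at most $n^{1-\varepsilon}$ samples.
\begin{enumerate}
\item If $\NP\ne\RP$, then no such algorithm works in polynomial time for the instances in $\mathcal B$ with $s\le n^\varepsilon$.
\item Under the clique hypothesis, for every $a$ there is a constant $b$ such that no such algorithm of exponent $a$ works for the instances in $\mathcal B$ with $s\le b\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(C,\sigma)$ be a planted subspace of $\R^N$. Put $R=\lceil4\varepsilon^{-1}\log N\rceil$ and $t=2^R$, let $B\in[2R,4R)$ be a power of two, and set $s=B\sigma$. We identify the triples $\alpha=(i,j,l)\in[t]\times[N]\times[B]$ with the binary strings of length $D=\log(tNB)$, the first $R$ bits encoding $i$. The triples with first entry $i$ form the $i$-th \emph{copy}. Let $\theta_\alpha$ run through the integers $2,\dots,2^D+1$.

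\emph{Step 1: The values on the determining set.}
Let $C^\circ=\{y\in C:\one^\top y=0\}$. Its nonzero vectors have weight above $4\sigma$. Let $Y\subset\R^{2^D}$ be spanned by the vectors which are supported in one copy $i$ and there have the entries
\begin{equation}\label{eq:Y}
 \big(y_j\theta_{(i,j,l)}^k\big)_{j,l},\qquad y\in C^\circ,\quad0\le k<R.
\end{equation}
On a copy where it is nonzero, a vector of $Y$ has entries $P_j(\theta_{(i,j,l)})$ for polynomials $P_j$ of degree below $R$, more than $4\sigma$ of which are nonzero. Its weight therefore exceeds $4\sigma(B-R)\ge2s$. Consequently, the restriction of $Y^\perp$ to any $2s$ coordinates is onto. Taking random rows from $Y^\perp$, we obtain with high probability a matrix
\[
 X\in\Q^{2s\times2^D}\quad\text{with }Y\subset\ker X\text{ and no vanishing minor.}
\]

\emph{Step 2: One tree for each frequency.}
Put $\rho_\alpha=\prod_{k=1}^D(3/5)^{1-\alpha_k}(4/5)^{\alpha_k}$ and $\gamma_{p\alpha}=X_{p\alpha}/\rho_\alpha\ne0$. Define polynomials by $\psi_{-1}=0$, $\psi_0=1$, and $\psi_{k+1}(\theta)=\theta\psi_k(\theta)-\psi_{k-1}(\theta)$. For $k\ge0$, the polynomial $\psi_k$ has degree $k$, is positive for $\theta\ge2$, and has no common zero with $\psi_{k+1}$.

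For each $\alpha$ we define a symmetric matrix $\Gamma_\alpha$ on a tree. The tree has a \emph{spine}, which is the path on the vertices $-1,0,1,\dots,2s$. For each $p\in[2s]$ it has a \emph{leg}, which is the path on $(p,0),\dots,(p,D)$. All these edges have entry $1$. The vertex $(p,D)$ is joined to the spine vertex $p$ with the entry $w_p=\gamma_{p\alpha}\psi_{D+1}(\theta_\alpha)\ne0$. The diagonal entry is $\theta_\alpha$ at $-1$, and zero at $0$ and on the legs. The vector
\[
 \phi_\alpha(-1)=-1,\qquad\phi_\alpha(0)=0,\qquad\phi_\alpha(p)=1,\qquad\phi_\alpha(p,k)=\gamma_{p\alpha}\psi_k(\theta_\alpha)
\]
satisfies $\Gamma_\alpha\phi_\alpha=\theta_\alpha\phi_\alpha$ at all these vertices. We choose the diagonal entries at $p=1,\dots,2s$ so that the equation holds there as well.

We claim that $\Gamma_\alpha y=\theta y$ and $y(0)=0$ imply $y\in\R\phi_\alpha$. If $y(-1)\ne0$, the equation at $-1$ gives $\theta=\theta_\alpha$, and we subtract a multiple of $\phi_\alpha$. So let $y(-1)=0$, whence $y(1)=0$. The equations on leg $p$ say that
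\[
 y(p,k)=c_p\psi_k(\theta),\qquad w_py(p)=c_p\psi_{D+1}(\theta)
\]
for some $c_p$. If $\psi_{D+1}(\theta)\ne0$, then $y(p-1)=y(p)=0$ gives $c_p=0$ and, for $p<2s$, also $y(p+1)=0$. So $y=0$ by induction. If $\psi_{D+1}(\theta)=0$, then $y$ vanishes on the spine, and the equation at $p$ reads $w_pc_p\psi_D(\theta)=0$. Again $y=0$.

\emph{Step 3: Merging the legs.}
We now write an orthogonal circuit into the legs, as in the Feynman--Kitaev construction \cite{KSV}. For $0\le k<D$, let $T_k$ act on $\R^{2^D}$ by the rotation
\[
 \frac15\begin{pmatrix}3&4\\-4&3\end{pmatrix}
\]
on each pair of coordinates $(\pi00\cdots0,\ \pi10\cdots0)$, $\pi\in\{0,1\}^k$, and as the identity elsewhere. Put $F_D=I$ and $F_k=T_kF_{k+1}$. For fixed $p$ and $k$, the vertices $(p,k)$ of all the trees form a layer indexed by $\alpha$. Let $\Phi$ act by $F_k$ on each such layer and as the identity on the spines, and put
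\[
 A=\Phi\Big(\bigoplus_\alpha\Gamma_\alpha\Big)\Phi^\top.
\]
The block of $A$ between consecutive layers is $F_kF_{k+1}^\top=T_k$. Hence every row of $A$ has at most four nonzero off-diagonal entries, and the row of a spine vertex $0$ has two. By Step 2, the eigenvectors of $A$ vanishing at all spine vertices $0$ are the multiples of the vectors $\Phi\phi_\alpha$.

Let $\rho|_\pi$ be the vector $\rho$ restricted to the strings with prefix $\pi$ and extended by zero. By downward induction on $k=|\pi|$, row $\pi0\cdots0$ of $F_k$ is a multiple of $\rho|_\pi$, and row $0\cdots0$ of $F_0$ equals $\rho$. For $k<D$, every row of $F_k$ was last altered by some $T_{k'}$ with $k'\ge k$. It is then a combination of $\rho|_{\pi0}$ and $\rho|_{\pi1}$ with $|\pi|=k'$. Distinguishing $k'\ge R$ and $k'<R$, we obtain for all $k\le D$:
\begin{equation}\label{eq:rows}
\begin{gathered}
 \text{a row of $F_k$ is supported in a single copy, or else}\\
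 \text{$k<R$ and on each copy the row is a multiple of $\rho$.}
\end{gathered}
\end{equation}
We call a leg vertex \emph{private to $i$} if its row of $F_k$ is supported in copy $i$. The spine vertices of the trees in copy $i$ are also private to $i$.

\emph{Step 4: The graph.}
We remove the signs by Gremban's doubling \cite{Gremban}. Let $c$ be an integer exceeding all absolute row sums of $A$. Each index $v$ of $A$ gives three vertices $v^+,v^-,v^0$. An off-diagonal entry $A_{vw}>0$ gives the edges $v^+w^+$ and $v^-w^-$, and an entry $A_{vw}<0$ gives $v^+w^-$ and $v^-w^+$, all with weight $|A_{vw}|$. We join $v^0$ to both $v^+$ and $v^-$ with weight $c-A_{vv}-\sum_{w\ne v}|A_{vw}|>0$. Finally we add $2s$ isolated vertices $q_0,\dots,q_{2s-1}$.

The \emph{lift} of a vector $y$ has the values $\pm y_v$ at $v^\pm$ and zero elsewhere. The Laplacian $L_0$ of this graph maps the lift of $y$ to the lift of $(cI-A)y$. So the lift $\tilde u_\alpha$ of $\Phi\phi_\alpha$ is an eigenvector with eigenvalue $c-\theta_\alpha>0$.

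Let $Q$ consist of $q_0,\dots,q_{2s-1}$, followed by all $v^0$ and by the $v^+$ for which $v$ is a spine vertex $0$. An eigenvector of $L_0$ vanishing on $Q$ is a lift, by the equations at the $v^0$. It is therefore a multiple of some $\tilde u_\alpha$. We connect $Q$ by a path with random positive integer weights and call the resulting Laplacian $L$. The degree is at most five. By Lemma \ref{lem:path}, with high probability $L$ has simple spectrum and every eigenvector apart from the multiples of the $\tilde u_\alpha$ is nonzero at $q_0$.

Let $W_0$ consist of $q_0,\dots,q_{2s-1}$ and of $v_1^+,\dots,v_{2s}^+$, where $v_p$ has index $0\cdots0$ in the layer $(p,0)$. Then $\tilde u_\alpha(v_p^+)=\rho_\alpha\gamma_{p\alpha}=X_{p\alpha}$. Suppose that a $2s$-sparse signal vanishes on $W_0$. Its $2s$ moments \eqref{eq:moments} at $q_0$ vanish, so by the Vandermonde determinant it involves only the $\tilde u_\alpha$. Since any $2s$ columns of $X$ are independent, it is zero. Thus $(L,s,W_0)\in\mathcal B$.

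\emph{Step 5: The reduction.}
Compute any rational $x'\in C$ with $\one^\top x'=\sigma$, and put
\[
 f_i=\sum_{j,l}x_j\tilde u_{(i,j,l)},\qquad g_i=\sum_{j,l}x'_j\tilde u_{(i,j,l)},\qquad i\in[t].
\]
The signal $f_i$ is $s$-sparse, and $g_i$ can be computed without knowing $x$. Let $V_i$ consist of the $v^\pm$ with $v$ private to $i$. These sets are disjoint. We claim that
\begin{equation}\label{eq:agree}
 f_i=g_i\quad\text{outside }V_i.
\end{equation}
Both signals vanish at the $v^0$, at $q_0,\dots,q_{2s-1}$, and on $V_{i'}$ for $i'\ne i$. By \eqref{eq:rows}, any remaining vertex outside $V_i$ belongs to a layer $(p,k)$ with $k<R$, and there $f_i-g_i$ is a multiple of
\[
 \sum_{j,l}X_{p,(i,j,l)}\,(x_j-x'_j)\,\psi_k(\theta_{(i,j,l)}).
\]
This is zero by \eqref{eq:Y}, because $x-x'\in C^\circ$ and $Y\subset\ker X$.

Since $B$ and $D$ are $O(\log N)$, for large $N$ we have $t\le n\le tN^3$ and $s\le N^2$. Together with $t^\varepsilon\ge N^4$, this gives
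\[
 n^{1-\varepsilon}\le t/12,\qquad s\le n^\varepsilon,\qquad s\le4\sigma\log n.
\]
Now suppose that an algorithm as in the theorem exists. Choose $i\in[t]$ uniformly, run the algorithm within its time bound, and answer its requests from $g_i$. Its sampling set is independent of $i$ and so meets $V_i$ with probability at most $1/12$. If it does not, the run coincides with a run on $f_i$ by \eqref{eq:agree}. We can make the random choices in Steps 1 and 4 fail with total probability at most $1/12$. Hence we obtain the support of $f_i$ with probability at least $1/2$.

This support reveals $x$, since the positions of the integers $c-\theta_\alpha$ in the spectrum can be computed by Sturm sequences. The whole procedure has an exponent depending only on $a$ and $\varepsilon$. Proposition \ref{prop:planted} gives both claims, the second with $b=4\sigma$.
\end{proof}

\begin{corollary}\label{cor:exp}
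The class $\mathcal B$ has a non-adaptive polynomial time recovery algorithm using at most $4s\cdot5^{2s}$ samples. Under the clique hypothesis, if any such algorithm uses at most $m(s)$ samples, then $m(s)\ge2^{cs}$ for some $c>0$ and infinitely many $s$.
\end{corollary}

\begin{proof}
The upper bound is Example \ref{ex:prony}. For the lower bound, take $b$ from Theorem \ref{thm:bounded} with $\varepsilon=1/2$ and put $c=1/(2b)$. If $m(s)\le2^{cs}$ for all large $s$, then $m(s)\le\sqrt n$ whenever $s\le b\log n$ and $n$ is large, which is impossible.
\end{proof}

\subsection{Sampling adaptively}

In the previous proof, the substitute $g_i$ depends on $i$, so an adaptive algorithm might use its first samples to locate $V_i$. On dense graphs we can use a single substitute for all $i$, and at the same time make every set of $2s$ vertices determining.

For $0<\kappa<1$, let $\mathcal A_\kappa$ be the class of instances $(L,s,U,\Lambda)$ with the following properties. The graph is complete with weights in $[1-1/n,1+1/n]$ and has simple spectrum. The matrices $U$ and $\Lambda$ are rational, no minor of $U$ of order at most $2s$ vanishes, and $n^\kappa/8\le\mu\le2n^\kappa$.

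\begin{theorem}\label{thm:adaptive}
Fix $0<\kappa,\varepsilon<1$ and consider possibly adaptive recovery algorithms which take fewer than $\mu/8$ samples.
\begin{enumerate}
\item If $\NP\ne\RP$, then no such algorithm works in polynomial time for the instances in $\mathcal A_\kappa$ with $s\le n^\varepsilon$.
\item Under the clique hypothesis, for every $a$ there is a constant $s$ such that no such algorithm of exponent $a$ works for the instances in $\mathcal A_\kappa$ with this sparsity.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(C,\sigma)$ be a planted subspace of $\R^N$ and put $s=\sigma$. Let $n$ be the least power of four which exceeds the bit length of $(C,\sigma)$ and satisfies $n^\varepsilon\ge N$ and $n^{1-\kappa}>8N^2$. Let $t$ be the largest power of four not exceeding $n^\kappa$. As $N$ is large, we have $t\ge4$.

Suppose we are given rational subspaces $C_1,\dots,C_t\subset C$, exactly one of which, $C_{i^*}$, contains $x$. We first show how a recovery algorithm halves the number of candidates for $i^*$.

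\emph{Step 1: A localised basis.}
Split $V$ into blocks $V_1,\dots,V_t$ of size $b=n/t>8N^2$. Write $b=b_1b_2$, where $b_1$ is the least power of four exceeding $N$, so that $b_2>2s$. Let $H_k$ denote the Sylvester--Hadamard matrix of order $k$. We form a rational orthogonal matrix $U^0=(u^0_1,\dots,u^0_n)$ from the $t$ columns of $n^{-1/2}H_t\otimes\one_b$, the constant one first, and from the $b-1$ nonconstant columns of $b^{-1/2}H_{b_1}\otimes H_{b_2}$ on each block. Its coherence is $t$.

On each block $V_i$ we pick $N$ of the nonconstant columns of the form $h\otimes\one_{b_2}$ and label them $(i,1),\dots,(i,N)$. In these coordinates, $C_1\oplus\dots\oplus C_t$ is a subspace of $\R^n$. Put
\[
 Y=\{y\in C_1\oplus\dots\oplus C_t:\one^\top y=0\},\qquad Z=U^0Y\oplus\R\one.
\]
A nonzero $y\in Y$ has a component outside $\R x$, since only $C_{i^*}$ contains $x$. So it has weight above $2s$. Nonzero vectors in $Z$ also have weight above $2s$, as they are constant on groups of $b_2$ vertices. Moreover, $\dim Z^\perp\ge n-tN-1>4s$.

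\emph{Step 2: A generic rotation.}
Let $P$ be the orthogonal projection onto $Z^\perp$. For a skew-symmetric matrix $K$, put
\begin{equation}\label{eq:cayley}
 O=(I+PKP)(I-PKP)^{-1},\qquad U=OU^0.
\end{equation}
The matrix $O$ fixes $Z$ pointwise and ranges over a dense set of rotations of $Z^\perp$. We claim that for $|W|=|S|\le2s$ the minor $\det U_{W,S}$ does not vanish identically in $K$. The first column of $U$ is constant, and for $j\ne1$ we have
\[
 U_{vj}=e_v^\top(I-P)u_j^0+(Pe_v)^\top O(Pu_j^0).
\]
By the weight bounds for $Z$ and $Y$, both families $(Pe_v)_{v\in W}$ and $(Pu^0_j)_{j\in S\setminus\{1\}}$ are linearly independent. Let the columns of $E$ and $F$ be orthonormal bases of their spans. Let $E'$ have the size of $F$ and orthonormal columns in $Z^\perp$ orthogonal to $E$. For any $M$ with $\|M\|<1$, some rotation of $Z^\perp$ maps $F$ to $EM+E'(I-M^\top M)^{1/2}$, and then $E^\top OF=M$. So the block $U_{W,S\setminus\{1\}}$ covers an open set as $O$ runs through all rotations of $Z^\perp$. The determinant is a nonzero polynomial in this block, and the claim follows.

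After clearing denominators, these minors are at most $4^n$ polynomials of degree at most $n^2$. We draw the entries of $K$ above the diagonal from $2^{-5n}\{1,\dots,2^{4n}\}$. Then no such minor vanishes, with probability $1-o(1)$. Furthermore, $\|O-I\|\le2n2^{-n}$, and so $t/2\le\mu\le2t$.

Put $\lambda_1=0$ and $\lambda_j=n+j/n^2$ for $j\ge2$. The matrix $L=U\Lambda U^\top$ annihilates $\one$ and differs from $nI-\one\one^\top$ by at most $1/n$ in norm. It is therefore a Laplacian with the required weights, and the instance lies in $\mathcal A_\kappa$.

\emph{Step 3: Halving the candidates.}
Let $x^*$ be the vector $x$ placed in the component $i^*$, and consider the $s$-sparse signal $f=Ux^*$. Compute any rational $x'\in C_1\oplus\dots\oplus C_t$ with $\one^\top x'=\sigma$. Since $x^*-x'\in Y$ and $O$ fixes $U^0Y$, we have
\[
 f=U^0x^*+g,\qquad g=(O-I)U^0x'.
\]
Thus $f$ agrees with the known vector $g$ outside $V_{i^*}$.

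Run the algorithm within its bounds on time and samples, and answer its requests from $g$. List the blocks in which it samples, together with the block of one labelled column from its output, if there is one. Since $\mu/8\le t/4$, the list has at most $t/4$ members.

Compare this with the run on $f$ using the same random bits. The two runs agree up to and including the first request in $V_{i^*}$. If there is such a request, then $i^*$ is listed. If there is none, the outputs agree, and $i^*$ is listed whenever the run on $f$ is correct. So $i^*$ is listed with probability at least $2/3-o(1)$.

We repeat the experiment $N$ times and keep the indices which occur in at least half of the lists. There are at most $t/2$ of them. By Hoeffding's inequality they include $i^*$, except with probability $e^{-\Omega(N)}$.

\emph{Step 4: Finding $x$.}
We finish with a prefix search of the kind used for membership comparable sets \cite{Ogihara}. For $\pi\in\{0,1\}^k$, the space
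\[
 C_\pi=\{y\in C:\sigma y_j=\pi_j\one^\top y\text{ for }j\le k\}
\]
contains $x$ exactly if $\pi$ is a prefix of $x$. Starting with the empty string, we maintain at most $t/2$ strings of equal length, one of which is a prefix of $x$. We extend each of them by one bit in both ways, fill up the spaces $C_\pi$ with zero spaces to a total of $t$, and apply Steps 1 to 3. After $N$ rounds, $x$ is among the strings with probability $1-o(1)$, and it is the only one which lies in $C$ and has weight $\sigma$.

The exponent of this procedure depends only on $a$, $\kappa$, and $\varepsilon$. Proposition \ref{prop:planted} gives both claims.
\end{proof}

\begin{remark}[Sampling effort]
For $\kappa>1-\varepsilon$, Theorem \ref{thm:adaptive} shows that, unless $\NP=\RP$, polynomial time recovery needs more than $n^{1-\varepsilon}$ adaptive samples where exhaustive search needs $2s\le2n^\varepsilon$ arbitrary ones. For every $\kappa$, Example \ref{ex:bp} matches the lower bound up to a factor $O(s\log^4n)$. In the second part of the theorem this factor is $O(\log^4n)$.
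\end{remark}

\section{Generalisation to Chebotarev matrices}

In \cite{EJK}, a matrix is called \emph{Chebotarev} if it has no vanishing minor of any order. Theorem \ref{thm:adaptive} provides this up to order $2s$, which is what uniqueness requires. The full property does not help either, as soon as the algorithm has to tolerate exponentially small errors.

Fix $c$ and put $\delta=2^{-n^c}$. Call a signal \emph{binary} if its coefficients in the basis $U$ lie in $\{0,1\}$. Let $\mathcal A_{\kappa,c}$ consist of the instances in $\mathcal A_\kappa$ for which $U$ is Chebotarev and any two different binary $s$-sparse signals differ by more than $2\delta$ somewhere on every set of $2s$ vertices. So any $2s$ samples with errors up to $\delta$ still determine such a signal. A \emph{tolerant} recovery algorithm only has to handle binary signals, but its samples come from an arbitrary $\tilde f\in\Q^n$ with $\|\tilde f-f\|_\infty\le\delta$. The bit length of $\tilde f$ counts towards $\ell$.

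\begin{theorem}\label{thm:cheb}
For every sufficiently large constant $c$, both statements of Theorem \ref{thm:adaptive} hold for tolerant algorithms and the class $\mathcal A_{\kappa,c}$.
\end{theorem}

\begin{proof}
In the previous proof we replace $U$ by $U'=O'U$ and $L$ by $U'\Lambda U'^\top$. Here $O'$ has the form \eqref{eq:cayley} with $P$ the projection onto $\one^\perp$, and its random grid is scaled so that $\|O'-I\|\le\delta/n$.

No minor $\det U'_{W,S}$ vanishes identically. This is clear for $|W|=n$. For $|W|<n$, the restriction $\one^\perp\to\R^W$ is onto. So there is a subspace of $\one^\perp$ which is mapped bijectively onto $\R^W$ if $1\notin S$, or onto a complement of the constants if $1\in S$. Some rotation of $\one^\perp$ makes the columns in $S\setminus\{1\}$ span this subspace. As before, $U'$ is therefore Chebotarev with probability $1-o(1)$. The bounds on $\mu$ and on the edge weights persist.

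The matrix $U$ is computed in time $n^{O(1)}$ with an absolute exponent. Its entries thus have a common denominator of size at most $2^{n^{c_0}}$, for an absolute constant $c_0$. Two different binary $s$-sparse signals for $U$ differ on every set of $2s$ vertices, and hence by at least $2^{-n^{c_0}}$. Passing to $U'$ moves each of them by at most $\delta$. For $c>c_0$ and large $n$, the new instance lies in $\mathcal A_{\kappa,c}$.

Finally, $\tilde f=Ux^*$ is an admissible perturbation of the binary signal $U'x^*$. Steps 3 and 4 apply unchanged, with the run on $\tilde f$ in place of the run on $f$.
\end{proof}

\begin{remark}[Scope]
All our bounds are worst case statements about weighted graphs. We do not know whether they hold for unweighted graphs, whether Theorem \ref{thm:bounded} extends to adaptive sampling, or whether Theorem \ref{thm:cheb} holds for exact samples.
\end{remark}

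\begin{thebibliography}{99}
\bibitem{AuKh} P.~Austrin and S.~Khot. A simple deterministic reduction for the gap minimum distance of code problem. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
\bibitem{BGLR} V.~Bhattiprolu, V.~Guruswami, E.~Lee, and X.~Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636.
\bibitem{Cygan} M.~Cygan et al. \emph{Parameterized Algorithms}. Springer, 2015.
\bibitem{Em} T.~Emmrich. Nonvanishing minors of eigenvector matrices and consequences. \emph{Spec. Matrices}, 12, 2024.
\bibitem{EJK} T.~Emmrich, M.~Juhnke-Kubitzke, and S.~Kunis. Two subspace methods for frequency sparse graph signals. arXiv:2310.11292, 2023.
\bibitem{FoRa} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{Gremban} K.~D. Gremban. \emph{Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems}. PhD thesis, Carnegie Mellon University, 1996.
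\bibitem{HIKP} H.~Hassanieh, P.~Indyk, D.~Katabi, and E.~Price. Nearly optimal sparse Fourier transform. In \emph{Proc. STOC}, 2012.
\bibitem{KSV} A.~Kitaev, A.~Shen, and M.~Vyalyi. \emph{Classical and Quantum Computation}. AMS, 2002.
\bibitem{KuLu} S.~Kudria and J.~Luo. Hardness of unique shortest vectors and bounded distance decoding. arXiv:2611.09497, 2026.
\bibitem{Marques} A.~G. Marques, S.~Segarra, G.~Leus, and A.~Ribeiro. Sampling of graph signals with successive local aggregations. \emph{IEEE Trans. Signal Process.}, 64, 2016.
\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.
\bibitem{Nat} B.~K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.}, 24, 1995.
\bibitem{Ogihara} M.~Ogihara. Polynomial-time membership comparable sets. \emph{SIAM J. Comput.}, 24, 1995.
\bibitem{Schwartz} J.~T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM}, 27, 1980.
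\bibitem{Tao} T.~Tao. An uncertainty principle for cyclic groups of prime order. \emph{Math. Res. Lett.}, 12, 2005.
\bibitem{TiPf} A.~M. Tillmann and M.~E. Pfetsch. The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
\end{thebibliography}

\end{document}
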